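# Competing with Multiple Reserves in Matroids That Exclude a Cographic Minor

Claude

*Autonomous unpublished manuscript*

Roughgarden and Wang gave a polynomial-time online algorithm that, in every matroid environment, asymptotically earns half the revenue of the best VCG mechanism with non-anonymous reserves. They also showed that a seller who herself uses reserve prices must lose a constant factor, unless $NP \subseteq RP$. We ask when this loss disappears if the seller may run any auction that is truthful in expectation. We study minor-closed classes of matroids represented over a fixed finite field.

If such a class omits even one cographic matroid, then for every constant $\alpha<1$ a polynomial-time learner has $\alpha$-regret $(n\log T)^{O(1)}/\sqrt T$, with $n$ bidders and $T$ rounds. If the class contains all cographic matroids, then no polynomial-time learner attains the factor $0.999$ in polynomially many rounds, assuming that random constraint satisfaction problems defined by linear codes of large dual distance are hard to refute. Under this assumption, the two results form a dichotomy. The algorithm rests on an unconditional structure theorem: these classes admit approximate constant-query certificates of independence exactly when they omit a cographic matroid.

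Additional Key Words and Phrases: Non-Anonymous Reserve Prices, Improper Learning, Matroid Minors

## 1. INTRODUCTION

A seller who faces the same bidders repeatedly would like to learn from their bids how to raise more revenue. A standard benchmark is the VCG mechanism with the best bidder-specific reserve prices in hindsight. Ignoring computation, she can match it by treating every discretized reserve vector as an expert. Previous work on doing so efficiently falls into three groups.

*Offline optimization.* Finding the best reserves for a list of valuation profiles is NP-hard [Paes Leme et al. 2016]. It is NP-hard to approximate better than $\frac{884}{885}$ for a single item, and has a $\frac12$-approximation in every matroid [Roughgarden and Wang 2016]. The factor was improved to $0.684$ for a single item [Derakhshan et al. 2019] and to $0.63$ for identical units [Derakhshan et al. 2021].

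*Online no-regret learning.* Roughgarden and Wang [2016] carry both their algorithm and their hardness result over to the online problem. For a single item, Niazadeh et al. [2021] obtain the factor $\frac12$ with bandit feedback, and Quinn and Aggarwal [2026] obtain $\frac{n+1}{2n+1}$. For graphic matroids of unbounded rank, we know of no published constant above $\frac12$.

*Oracle-efficient learning.* Dudík et al. [2017] remove the approximation factor, given an oracle for the NP-hard offline problem.

These algorithms and lower bounds concern *proper* learners, which output reserve prices. But the seller's goal is revenue, and another truthful auction might supply it. This paper asks in which environments the benchmark's revenue can be approached efficiently.

The answer depends on the feasibility constraint. Suppose the bidders are the links of a network. If the links sold must contain no cycle (a *graphic* matroid), the seller can get arbitrarily close to the benchmark. If the links left unsold must keep the network connected (a *cographic* matroid), then under an average-case hardness assumption she cannot. Among minor-closed classes over a finite field, the second example is the only obstruction.

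### 1.1. Our Results

Our learners choose a truthful-in-expectation mechanism in each round, and then observe all valuations.

**THEOREM 1.1.** *Let $\mathcal M$ be a minor-closed class of $GF(q)$-representable matroids, each given by a representation.*

*(a) If $\mathcal M$ omits some cographic matroid, then for every $\alpha<1$ there are a constant $c$ and a learner for $\mathcal M$ that takes time $O((n\log T)^c)$ per round and has $\alpha$-regret $O((n\log T)^c/\sqrt T)$.*

*(b) If $\mathcal M$ contains every cographic matroid and Hypothesis 5.1 holds, then no polynomial-time learner for $\mathcal M$ has no $0.999$-regret.*

Part (a) covers graphic matroids, cographic matroids of graphs that exclude a fixed minor, and $GF(q)$-representable matroids of bounded branch-width. No proper learner has this guarantee for a class that includes all single-item environments, unless $NP\subseteq RP$. The exponent $c$ depends on $\alpha$ and $\mathcal M$, and is very large. The theorem does not address classes that are representable over no fixed finite field, such as all uniform matroids.

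The proof has three parts. A bidder wins under reserves when she clears her reserve and is not spanned by the higher bidders who clear theirs. This can depend on every reserve. Section 3 shows that, when a cographic minor is excluded, almost all winners can be recognized from a constant number of reserves. Section 4 turns such certificates into a truthful auction that needs only locally consistent distributions over reserves. Its revenue has a concave lower bound, so it can be trained by gradient ascent. Section 5 hides the information needed for pricing in the cuts of a graph of large girth.

Several ingredients come from earlier work. Learning over a relaxation follows Hazan et al. [2012] and Christiano [2014], and our relaxation is that of Sherali and Adams [1990]. Restricting to a set of top bidders comes from lookahead auctions [Ronen 2001; Dobzinski et al. 2011; Chawla et al. 2014]. Lemma 3.5 adapts an argument of Davies et al. [2025], who combined matroid growth rates with Haussler's packing lemma. That argument finds short cocircuits inside a given set. Our main structural step, Lemma 3.6, samples useful ones without knowing the set. The reduction from refutation to improper learning follows the method of Daniely et al. [2014].

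## 2. PRELIMINARIES

### 2.1. Matroid Environments

The $n$ bidders form the ground set $E$ of a matroid $M$, and the feasible sets of winners are its independent sets. We write $\operatorname{rk}$ for rank and $M^*$ for the dual matroid. An element $i\in X$ is a *coloop of $X$* if $X-i$ does not span it. We write $X^\circ$ for the other elements of $X$.

For a connected graph $H$, the cographic matroid $M^*(H)$ has rank function $|X|+1-\operatorname{comp}(H-X)$, where $\operatorname{comp}$ counts connected components. Its circuits are the minimal cuts of $H$, and its cocircuits are the cycles. Every cographic matroid is a minor of some $M^*(K_h)$.

We use two standard constructions; see Schrijver [2003] for the polynomial-time algorithms. First, let $\mathcal P$ be the convex hull of the independent sets. For a vector $\mathbf c\ge 0$ of caps, define

$$\rho(\mathbf c)=\max\Big\{\sum_i x_i:\mathbf x\in\mathcal P,\ \mathbf x\le\mathbf c\Big\}=\min_{X\subseteq E}\Big(\operatorname{rk}(X)+\sum_{i\notin X}c_i\Big). \tag{1}$$

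Every maximal $\mathbf x\in\mathcal P$ below $\mathbf c$ attains the maximum, and $\rho$ is submodular [Edmonds 1970]. Thus the gain from raising one cap can only shrink as the other caps grow. By (1), $\rho$ is nondecreasing, concave, and $1$-Lipschitz in each coordinate. We write $\mathbf c|X$ for $\mathbf c$ with its coordinates outside $X$ set to zero.

Second, the unions of $\kappa$ independent sets form a matroid $M^\kappa$. A set is independent in $M^\kappa$ if and only if all its subsets $X$ satisfy $|X|\le\kappa\operatorname{rk}(X)$ [Edmonds 1965].

**PROPOSITION 2.1.** *Let $A$ be the greedy basis in $M^\kappa$ of an ordered set of bidders, partitioned into $M$-independent sets $I_1,\dots,I_\kappa$. Moving an element of $A$ earlier in the order does not change $A$. For every prefix $W$ of the order, each set $I_a\cap W$ spans $W\setminus A$ in $M$.*

PROOF. The first statement holds for the greedy basis of any matroid. For the second, let $j\in W\setminus A$. Since $j$ was rejected, some $X\subseteq A\cap W$ has $|X|\ge\kappa\operatorname{rk}(X+j)$. Each $X\cap I_a$ has at most $\operatorname{rk}(X+j)$ elements. So each has exactly that many, and spans $j$. □

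### 2.2. The VCG Mechanism with Non-Anonymous Reserves

Valuations lie in $[0,1]$. Given reserves $\mathbf r$, the mechanism discards the bidders with $v_i<r_i$ and serves a maximum-value basis of the rest. Each winner pays the smallest bid with which she would still win. Let $R(\mathbf r,\mathbf v)$ be the revenue. Define

$$\Phi(C,Q)=\operatorname{rk}(C)-|(C\setminus C^\circ)\cap Q|=\operatorname{rk}(C^\circ)+|(C\setminus C^\circ)\setminus Q|.$$

**PROPOSITION 2.2.** *The function $\Phi$ is nondecreasing in $C$ and nonincreasing in $Q$. With $C(t)=\{i:v_i\ge\max(r_i,t)\}$,*

$$R(\mathbf r,\mathbf v)=\int_0^1\Phi\big(C(t),\{i:r_i\le t\}\big)\,dt.$$

PROOF. Adding a spanned element to $C$ preserves the rank and creates no coloop. Adding any other element raises the rank by one and creates one coloop. Monotonicity in $Q$ is clear.

The winners' total value is $\int_0^1\operatorname{rk}(C(t))\,dt$. The utility of bidder $i$ is the measure of the bids $t\le v_i$ with which she wins. Apart from finitely many ties, these are the $t\ge r_i$ for which $i$ is a coloop of $C(t)$. Subtracting utilities from total value gives the formula. □

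### 2.3. Regret

We allow randomized mechanisms that always serve an independent set, charge losers nothing, and charge each winner between zero and her bid. Such a mechanism is *truthful* if bidding her valuation maximizes each bidder's expected utility in that round, whatever the others bid.

A *learner* is given $M$ and a horizon $T\ge2$. In round $t$ it chooses a truthful mechanism, earns revenue $\mathrm{Rev}_t$ on the profile $\mathbf v^t$, and observes $\mathbf v^t$. Its running time includes running the mechanism. Its *$\alpha$-regret* is the worst case, over sequences of profiles, of

$$\alpha\cdot\sup_{\mathbf r}\frac1T\sum_{t=1}^TR(\mathbf r,\mathbf v^t)-\mathbb E\Big[\frac1T\sum_{t=1}^T\mathrm{Rev}_t\Big].$$

Following Roughgarden and Wang [2016], a learner has *no $\alpha$-regret* if, for every fixed $\epsilon>0$, this is at most $\epsilon$ once $T$ exceeds some polynomial in $n$.

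## 3. LOCAL CERTIFICATES OF INDEPENDENCE

Consider a matroid on a set $A$ and an unknown subset $C\subseteq A$. Give each element $i$ a *neighborhood* $\Gamma(i)\subseteq A-i$. We say that $\Gamma$ *certifies* $i\notin C$ *against* $C$ if $i$ is not spanned by

$$(C\cap\Gamma(i))\ \cup\ \big((A-i)\setminus\Gamma(i)\big).$$

In words, $i$ inspects its neighborhood and assumes the worst about everything else. A certified element is not spanned by $C$, and it is also certified against every subset of $C$. Let $\overline C$ consist of $C$ and all elements not certified against it.

**Definition 3.1.** A class of matroids is *locally certifiable* if for every $\eta>0$ there are a constant $L$ and a randomized polynomial-time algorithm with the following property. Given a matroid in the class on a set $A$, the algorithm outputs neighborhoods of size at most $L$ such that, for every $C\subseteq A$,

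$$\mathbb E[\operatorname{rk}(\overline C)]\le\operatorname{rk}(C)+\eta|A|.$$

For classes closed under deletion, we may replace $\eta|A|$ by $\eta|A^\circ|$. Indeed, the coloops of $A$ form a direct summand and are always certified, so it suffices to run the algorithm on $A^\circ$.

**THEOREM 3.2.** *A minor-closed class of $GF(q)$-represented matroids is locally certifiable if and only if it omits some cographic matroid.*

### 3.1. Warm-Up: Graphic and Cographic Matroids

Let $A$ be the edge set of a graph, and fix an integer $k\ge2$. Call a connected vertex set *small* if its degrees sum to at most $k$. Let $\Gamma(i)$ contain all other edges that touch a small set containing an endpoint of $i$. Then $|\Gamma(i)|\le2k^{k+1}$.

Fix $C$, and consider the components formed by its edges, including isolated vertices. Every edge leaving a small component is certified. So each edge of $\overline C$ either lies inside a component or joins two components that are not small. There are at most $2|A|/k$ of the latter components, and hence $\operatorname{rk}(\overline C)\le\operatorname{rk}(C)+2|A|/k$. This is the small-component argument of Chazelle et al. [2005].

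Now take $M^*(G)$, where $G$ is connected and $4$-regular with girth greater than $L+1$. Regular graphs of arbitrarily large girth exist [Erdős and Sachs 1963]. A certified element $i$ lies in a cocircuit inside $\Gamma(i)+i$, and no cocircuit is that small. Thus $\overline\emptyset=A$, which has rank greater than $|A|/2$. This proves the "only if" direction of Theorem 3.2.

### 3.2. Excluding a Cographic Minor

A general matroid has no vertices around which to build neighborhoods. We use the following two results instead.

**PROPOSITION 3.3 ([Geelen and Whittle 2003]).** *For all $q$ and $h$ there is $\lambda\ge1$ such that every simple $GF(q)$-representable matroid of rank $m$ with no $M(K_h)$-minor has at most $\lambda m$ elements.*

**PROPOSITION 3.4 ([Haussler 1995]; see [Davies et al. 2025, Lemma 3]).** *For every $\ell\ge1$ there is $c$ with the following property. Suppose a family of subsets of $V$ has at most $\ell m$ distinct intersections with each $m$-element set, for all $m\ge1$. If every two members differ in at least $d\ge1$ elements, then the family has at most $\max(1,c|V|/d)$ members.*

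Fix a matroid on a nonempty set $A$, represented by a matrix over $\mathbb F=GF(q)$, with no $M^*(K_h)$-minor. Put $a=|A|$, and let $Y\subseteq\mathbb F^A$ be the row space of the matrix. Choose vectors $(u_e)_{e\in A}$ such that $Y$ is the kernel of the *boundary map* $\partial z=\sum_e z_eu_e$. These vectors represent the dual matroid $N$, which has no $M(K_h)$-minor.

Let $Y[U]$ be the space of vectors in $Y$ supported in $U$. Then

$$\dim Y[A\setminus C]=\operatorname{rk}(A)-\operatorname{rk}(C). \tag{2}$$

All constants below depend only on $q$, $h$, and a parameter $\beta\in(0,1)$.

**LEMMA 3.5.** *There is a constant $k$ such that, for every $U\subseteq A$, the vectors of $Y[U]$ with at most $k$ nonzero entries span a subspace of codimension at most $\beta|U|$.*

PROOF. We may assume $|U|>k$. Take a basis $B$ of $U$ in $N$, and let $c_e\in\mathbb F^B$ be the coordinate vector of $u_e$ for $e\in U\setminus B$. Restricting to $m$ coordinates amounts to contracting the rest of $B$. By Proposition 3.3, the restricted vectors take at most $1+(q-1)\lambda m\le q\lambda m$ values.

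Choose a maximal $B'\subseteq U\setminus B$ whose coordinate vectors have pairwise Hamming distance at least $k-1$. View each vector as a subset of $B\times\mathbb F$. Proposition 3.4 gives $|B'|\le\max(1,cq|U|/(k-1))$, which is at most $\beta|U|$ for large $k$.

For each $e\in U\setminus(B\cup B')$, the vector $c_e$ is within distance $k-2$ of some $c_{e'}$ with $e'\in B'$. This yields a vector of $Y[U]$ that is nonzero at $e$ and is supported on $e$, $e'$, and at most $k-2$ elements of $B$. These $\dim Y[U]-|B'|$ vectors are linearly independent. □

Call a set *short* if it has at most $k$ elements, and call a vector short if its support is. There may be far more than $O(a)$ short vectors in $Y$, so we cannot place all their supports in neighborhoods. We need a single distribution that serves every $U$.

**LEMMA 3.6 (OBLIVIOUS SAMPLING LEMMA).** *There is a constant $\delta>0$ and a polynomial-time sampler of vectors $y\in Y$, each with at most $2k$ nonzero entries, such that*

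$$\Pr\big[y\in Y[U]\setminus S\big]\ge\delta$$

*for every $U\subseteq A$ and every subspace $S\subseteq Y[U]$ of codimension at least $2\beta a$.*

The idea is to contract a random set in $N$, which breaks short vectors into pieces. At a suitable sampling rate there are only $O(a)$ relevant pieces, and many of them share a boundary. Subtracting two pieces with the same boundary gives a vector of $Y$.

For $P\subseteq A$, working *modulo $P$* means taking the quotient by the span of $\{u_e:e\in P\}$. A *$P$-circuit* is a minimal subset of $A$ that is dependent modulo $P$. A *sunflower* is a family of distinct sets whose pairwise intersections all equal one set, the *core*. Removing the core from a member leaves its *petal*. Set

$$\zeta=\frac{\beta}{k+1},\qquad \tau=\frac{\zeta}{44kq\lambda},\qquad J=16k,$$

and define rates $p_J=\frac12$ and $p_{j-1}=\tau p_j^k$. Let $\sigma=1+\lceil p_1^{-k}\rceil$.

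A short $P$-circuit is *isolated* if it belongs to no sunflower of $\sigma$ short $P$-circuits with nonempty core. A *piece* is a vector $z\in\mathbb F^A$ whose support is an isolated short $P$-circuit and whose boundary vanishes modulo $P$.

> **Sampler**
>
> 1. Draw independent sets $X_1,\dots,X_J$, where $X_j$ contains each element independently with probability $p_j$.
> 2. Choose $j\in\{1,\dots,J\}$ uniformly, and put $P=X_1\cup\dots\cup X_{j-1}$.
> 3. Choose a uniformly random piece $z$. If there is none, return $0$.
> 4. If $\partial z=0$, return $z$. Otherwise return $z-z'$, for a uniformly random piece $z'$ with $\partial z'=\partial z$.

PROOF OF LEMMA 3.6. Since $k$ and $\sigma$ are constants, the pieces can be enumerated in polynomial time. Any family of more than $k!\,\sigma^k$ short sets contains a sunflower of size $\sigma$ [Erdős and Rado 1960]. So each element lies in at most $k!\,\sigma^k$ isolated circuits. The number of pieces is therefore at most $\Lambda a$, where $\Lambda=q\,k!\,\sigma^k$. Now fix $U$ and $S$.

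*Step 1: a packing.* We find $m\ge\zeta a$ short vectors $y_1,\dots,y_m\in Y[U]$ that have disjoint supports and are independent modulo $S$. Suppose that $m<\zeta a$ have been found, and let $U'$ be $U$ without their supports. The intersection of $S+\operatorname{span}(y_1,\dots,y_m)$ with $Y[U']$ has codimension at least $2\beta a-(k+1)m>\beta a$ in $Y[U']$. Lemma 3.5 then supplies another vector.

*Step 2: a good rate.* Call two sets *skew* if their spans modulo $P$ intersect trivially. Given $j$ and $P$, put $p=p_j$ and let $X$ be a fresh sample of $A$ at rate $p$. Call a set *stable* if it is skew to $X$ with probability at least $\frac34$. Subsets of stable sets are stable.

As we contract $X_1,X_2,\dots,X_J$ in turn, the rank of the support of $y_i$ drops at most $k$ times. It therefore drops at the random step $j$ with probability at most $k/J=\frac1{16}$. It drops at that step exactly when the support is not skew to $X_j$. By Markov's inequality, the support is unstable with probability at most $\frac14$. Applying the inequality again, at least half of the supports are stable with probability at least $\frac12$.

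Given $j$, we also have $\mathbb E|P|\le2\tau p^ka$. So with probability at least $\frac14$, at least half of the supports are stable and $|P|\le8\tau p^ka$. Fix such $j$ and $P$.

*Step 3: stable short $P$-circuits are isolated.* Suppose a short $P$-circuit $Z$ lies in a sunflower of $\sigma$ short $P$-circuits with nonempty core. The core is a proper subset of $Z$, so it is independent modulo $P$. With probability at least $1-(1-p^k)^{\sigma-1}>\frac14$, the set $X$ contains the petal of another member. The core is then dependent modulo $P\cup X$, so $Z$ is not skew to $X$. Hence $Z$ is unstable.

*Step 4: many independent pieces.* Each $y_i$ is a dependency modulo $P$. We can repeatedly subtract a dependency supported on a $P$-circuit inside the current support, cancelling one coordinate each time. This writes $y_i=z_{i,1}+\dots+z_{i,k}$, with zero terms allowed. If the support of $y_i$ is stable, then the nonzero terms are pieces, by Step 3.

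For the stable supports, these terms together span at least $\zeta a/2$ dimensions modulo $S$. So for some $\ell$, the terms $z_{i,\ell}$ contain a family $\mathcal Z$ of at least $\zeta a/(2k)$ pieces that are independent modulo $S$. Their supports are stable, disjoint, and contained in $U$.

*Step 5: few boundaries.* Let $f$ be the number of distinct nonzero boundaries of members of $\mathcal Z$, and choose one representative piece for each. Call a representative with support $Z$ *good* if $Z\subseteq X$ and $Z$ is skew to $X\setminus Z$. These two events are independent, with probabilities at least $p^k$ and $\frac34$. So some outcome of $X$ has at least $\frac34p^kf$ good representatives. Fix that outcome.

Each good support is skew to the union of the others, so their spans modulo $P$ form a direct sum. Remove one element $e_z$ from the support of each good $z$, and let $W$ be the union of what remains. Then $W$ is independent modulo $P$, so the spans of $W$ and $P$ meet only in zero.

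The boundaries lie in the span of $P$, and therefore remain distinct and nonzero modulo $W$. Moreover, $\partial z$ is a multiple of $u_{e_z}$ modulo $W$. Thus, in the minor $N/W$, the elements $e_z$ are nonloops of total rank at most $|P|$, with at most $q-1$ of them in any parallel class. Proposition 3.3 gives $\frac34p^kf\le q\lambda|P|$. Hence

$$f\le11q\lambda\tau a=\frac{\zeta a}{4k}.$$

*Step 6: the success probability.* For each boundary $b$ occurring in $\mathcal Z$, let $n_b$ count all pieces with that boundary, and let $m_b$ count those in $\mathcal Z$. The sampler succeeds if it returns a member of $\mathcal Z$ with zero boundary, or the difference of two distinct members of $\mathcal Z$. By Cauchy–Schwarz and $\sum_bn_b\le\Lambda a$, this has probability at least

$$\frac1{\Lambda a}\left(\frac{m_0^2}{n_0}+\sum_{b\ne0}\frac{(m_b-1)^2}{n_b}\right)\ge\frac{(|\mathcal Z|-f)^2}{(\Lambda a)^2}\ge\Big(\frac{\zeta}{4k\Lambda}\Big)^2,$$

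where the first term is omitted if the zero boundary does not occur. Accounting for Step 2, we may take $\delta=\frac14(\zeta/(4k\Lambda))^2$. □

PROOF OF THEOREM 3.2. It remains to prove the "if" direction. The class omits some $M^*(K_h)$, so Lemma 3.6 applies. Put $\beta=\eta/4$, where we may assume $\eta<1$, and draw $\lceil a/(\beta\delta)\rceil$ independent samples.

Call an element *heavy* if it lies in more than $4k/(\beta^2\delta)$ of the sampled supports. At most $\beta a$ elements are heavy, and they receive empty neighborhoods. For every other $i$, let $\Gamma(i)$ be the union of the sampled supports containing $i$, with $i$ removed. These neighborhoods have constant size.

Fix $C$, put $U=A\setminus C$, and let $S$ be the span of the samples that lie in $Y[U]$. While its codimension is at least $2\beta a$, each new sample increases its dimension with probability at least $\delta$. If the final codimension is at least $2\beta a$ with probability $\xi$, it follows that $a\ge\mathbb E[\dim S]\ge\xi a/\beta$. So $\xi\le\beta$, and the expected codimension is at most $3\beta a$.

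Suppose $i$ is not heavy and some sample $y\in Y[U]$ has $y_i\ne0$. Then $y$ defines a linear functional on the columns of the matrix that vanishes on $C$ and outside $\Gamma(i)+i$, but not at $i$. So $i$ is certified. Consequently every vector of $S$ vanishes on $C$ and on the non-heavy elements of $\overline C$. By (2),

$$\operatorname{rk}(\overline C)\le\operatorname{rk}(A)-\dim S+\beta a=\operatorname{rk}(C)+\operatorname{codim}S+\beta a.$$

Taking expectations completes the proof. □

## 4. ONLINE LEARNING ALGORITHMS

Together with Theorem 3.2, the following result proves Theorem 1.1(a). It does not use representability.

**THEOREM 4.1.** *Consider a locally certifiable class of matroids that is closed under deletion and has polynomial-time independence tests. For every constant $\alpha<1$, there is a learner for the class with time $(n\log T)^{O(1)}$ per round and $\alpha$-regret $(n\log T)^{O(1)}/\sqrt T$.*

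### 4.1. An Auction for Locally Consistent Reserves

We may assume that $\alpha$ is positive and rational. Set

$$\gamma=\frac{1-\alpha}4,\qquad \kappa=\lceil2/\gamma\rceil,\qquad B=\lceil2/\gamma^2\rceil,\qquad \eta=\frac{\gamma^2}{2\kappa B(1+\gamma)^B}.$$

Let $L$ be the neighborhood size for this $\eta$.

*Levels.* Let $K=1+\lceil\log_{1+\gamma}T\rceil$. Put $\theta_0=0$, and for $1\le\ell\le K$ put $\theta_\ell=(1+\gamma)^{\ell-K}$ and $\Delta_\ell=\theta_\ell-\theta_{\ell-1}$. The *level* of a number $x\ge0$ is the largest $\ell$ with $\theta_\ell\le x$. Write $w_i$ for the level of $i$'s bid, and $V_\ell=\{i:w_i\ge\ell\}$.

*Bands.* Given a uniformly random offset $o$ modulo $B$, start a *band* at level $1$ and at every level $\ell\ge2$ with $\ell\equiv o$. A band $b$ is thus an interval $[b^-,b^+]$ of at most $B$ levels.

*Pseudo-distributions.* A pseudo-distribution $\mu$ assigns to each set $S$ of at most $L+1$ bidders a distribution over their reserve levels $\mathbf s\in\{0,\dots,K\}^S$. These distributions must agree on intersections. Pseudo-distributions form a polytope with $D=(nK)^{O(L)}$ coordinates. An event that depends on at most $L+1$ reserves has a probability $\mu[\cdot]$ that is linear in $\mu$. Every full vector $\mathbf s$ defines a point mass $\mu_{\mathbf s}$ in this polytope.

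> **Auction with parameter $\mu$**
>
> Before seeing the bids, independently draw the offset $o$, a uniformly random pair of distinct indices $a,a'\le\kappa$, and coins for the neighborhood algorithm.
>
> 1. Order $V_1$ by decreasing level, breaking ties by name. Let $A$ be its greedy basis in $M^\kappa$.
> 2. Partition $A$ into independent sets $I_1,\dots,I_\kappa$ by a deterministic rule that sees only the set $A$. Put $Z=I_a\cup I_{a'}$.
> 3. For each band $b$, put $A_b=A\cap V_{b^-}$. Using only this set and the coins, compute neighborhoods $\Gamma_b$ for $M|A_b$ with error $\eta|A_b^\circ|$.
> 4. Compute winning probabilities $\mathbf x$ by (3) and expected payments $\boldsymbol\pi$ by (4).
> 5. Draw an independent set with marginals $\mathbf x$, and charge each winner $\pi_i/x_i$.

We now define Step 4. The reserves of the bidders in $Z$ are waived: let $\mathbf s'$ be $\mathbf s$ with its coordinates in $Z$ set to zero. The eligible bidders of level at least $\ell$ are

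$$C'_\ell(\mathbf s)=\{j\in A\cap V_\ell:s'_j\le w_j\}.$$

For $i\in A$ and $b^-\le\ell\le w_i$, define

$$F_i=\mu[s'_i\le w_i],$$

$$g_{i,\ell,b}=\mu\big[s'_i\le\ell\text{ and }\Gamma_b\text{ certifies }i\text{ against }C'_{\ell+1}(\mathbf s)-i\big],$$

$$d_{i,\ell}=\max_{b:\,b^-\le\ell}g_{i,\ell,b}.$$

The event defining $g_{i,\ell,b}$ depends only on the reserves in $\Gamma_b(i)+i$, and it grows with $\ell$. Hence $d_{i,\ell}$ is nondecreasing in $\ell$ and is at most $F_i$.

For a band $b$, let $H_b=A\cap V_{b^++1}$ be the bidders above it. Define caps $\mathbf c^b$ by $c^b_j=F_j$ for $j\in H_b$, and $c^b_j=d_{j,w_j}$ for $j\in A_b\setminus H_b$. Suppose $i\in A$ has her level in band $b$, and let $W_i$ be the set of her predecessors in $A$. Put

$$x_i=\rho\big(\mathbf c^b|(W_i+i)\big)-\rho\big(\mathbf c^b|W_i\big). \tag{3}$$

Thus $0\le x_i\le d_{i,w_i}$. Bidders outside $A$ get $x_i=0$. Finally, let $x_i(\ell)$ be $i$'s winning probability if she alone changes her level to $\ell$, and put

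$$\pi_i=\theta_{w_i}x_i-\sum_{\ell=1}^{w_i-1}\Delta_{\ell+1}\,x_i(\ell). \tag{4}$$

**LEMMA 4.2.** *For every $\mu$ and every outcome of the initial random choices, the auction is feasible and truthful.*

PROOF. We prove feasibility by induction from the highest band down. Suppose $\mathbf x|H_b\in\mathcal P$. This vector is at most $\mathbf c^b|H_b$, so it extends to a maximal vector of $\mathcal P$ under those caps. Now take the bidders of band $b$ in order, raising each coordinate as far as $\mathcal P$ and its cap allow. After each step the vector is maximal under the caps introduced so far, so the increments are exactly (3). The final vector lies in $\mathcal P$ and dominates $\mathbf x|A_b$.

For truthfulness, suppose $i\in A$ raises her level from $\ell$ to $\ell'$. By Proposition 2.1, neither $A$ nor $Z$ changes. The sets $A_b$ with $b^-\le\ell$ and their neighborhoods do not change either. Therefore

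$$d_{i,\ell}\text{ is the same before and after the move,} \tag{5}$$

and her own cap does not decrease.

Her set of predecessors can only shrink. We claim that the caps of the remaining predecessors, as used in (3), do not increase.

- If she stays in her band, no neighborhood changes. A remaining predecessor $j$ has $w_j\ge\ell'$, so $C'_{w_j+1}(\mathbf s)$ is unaffected. The cap of $j$ is unchanged.
- If she changes bands, every remaining predecessor $j$ lay above her old band. Its cap was $F_j$, and is now at most $F_j$.

By the monotonicity and submodularity of $\rho$, her winning probability does not decrease. This is trivial for a bidder outside $A$. Formula (4) is the payment rule of Myerson [1981] for this monotone allocation, and $0\le\pi_i\le\theta_{w_i}x_i$. □

### 4.2. A Concave Lower Bound on Revenue

**LEMMA 4.3.** *For every profile $\mathbf v$ there is a concave function $f$ of $\mu$, depending on the initial random choices, with two properties.*

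*(i) The auction with parameter $\mu$ satisfies $\sum_i\pi_i\ge f(\mu)$.*

*(ii) If $\mathbf s$ is the vector of levels of a reserve vector $\mathbf r$, then*

$$\mathbb E[f(\mu_{\mathbf s})]\ge(1-2\gamma)R(\mathbf r,\mathbf v)-2\gamma R(\mathbf 0,\mathbf v)-n/T.$$

PROOF. Let $z_\ell=\operatorname{rk}(V_\ell^\circ)$, with $z_{K+1}=0$. For $\ell\in b$, put $\omega_\ell=\theta_\ell$ if $\ell=b^-$, and $\omega_\ell=\Delta_\ell$ otherwise. Within band $b$ these weights sum to $\theta_{b^+}$.

Obtain $\tilde{\mathbf c}^b\le\mathbf c^b$ by replacing $d_{j,w_j}$ with $g_{j,w_j,b}$ for each $j\in A_b\setminus H_b$. This vector is linear in $\mu$. Define

$$f(\mu)=\sum_b\sum_{\ell\in b}\omega_\ell\Big(\rho(\tilde{\mathbf c}^b|V_\ell)-\sum_{j\in H_b\setminus H_b^\circ}F_j-z_{b^++1}\Big)-\sum_{i\in A}\sum_{\ell=1}^{w_i-1}\Delta_{\ell+1}d_{i,\ell}. \tag{6}$$

The function is concave because $\rho$ is concave and each $d_{i,\ell}$ is a maximum of linear functions.

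*Property (i).* Telescoping (3) within each band gives

$$\sum_i\theta_{w_i}x_i=\sum_b\sum_{\ell\in b}\omega_\ell\big(\rho(\mathbf c^b|V_\ell)-\rho(\mathbf c^b|H_b)\big).$$

Take $X=H_b^\circ$ in (1) to bound $\rho(\mathbf c^b|H_b)$ from above. This shows that the displayed sum is at least the first part of (6). For $\ell<w_i$, either $i$ leaves $A$ when she bids at level $\ell$, or (5) applies. In both cases $x_i(\ell)\le d_{i,\ell}$. Summing (4) proves (i).

We prove (ii) by bounding three losses.

*Rounding.* Put $C_\ell=\{i\in V_\ell:s_i\le w_i\}$, $Q_\ell=\{i:s_i<\ell\}$, and $G_\ell=\Phi(C_\ell,Q_\ell)$. For $1\le\ell<K$ and $t\in[\theta_\ell,\theta_{\ell+1})$, we have $C(t)\subseteq C_\ell$ and $Q_\ell\subseteq\{i:r_i\le t\}$. Also $\Delta_{\ell+1}\le(1+\gamma)\Delta_\ell$ and $\theta_1\le1/T$. Proposition 2.2 therefore gives

$$\sum_\ell\Delta_\ell G_\ell\ge(1-\gamma)R(\mathbf r,\mathbf v)-n/T. \tag{7}$$

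With zero reserves, the integrand in Proposition 2.2 is at least $z_\ell$ on $(\theta_{\ell-1},\theta_\ell]$. Since $\Delta_\ell\ge\gamma\theta_\ell/2$,

$$\sum_\ell\theta_\ell z_\ell\le\frac2\gamma R(\mathbf 0,\mathbf v). \tag{8}$$

*Restricting to $A$.* Write $C'_\ell=C'_\ell(\mathbf s)$ and $C''_\ell=C_\ell\cup(Z\cap V_\ell)$, so that $C'_\ell=C''_\ell\cap A$. By Proposition 2.1, the set $C''_\ell\setminus A$ is spanned by each of two disjoint subsets of $C'_\ell$. Removing it from $C''_\ell$ therefore neither lowers the rank nor creates a coloop. Hence

$$\Phi(C'_\ell,Q_\ell\cup Z)\ge\Phi(C''_\ell,Q_\ell\cup Z)\ge\Phi(C_\ell,Q_\ell\cup Z).$$

Each bidder lies in $Z$ with probability at most $2/\kappa\le\gamma$. The second expression for $\Phi$ now gives

$$\mathbb E\big[\Phi(C'_\ell,Q_\ell\cup Z)\big]\ge(1-\gamma)G_\ell. \tag{9}$$

*Bands and certificates.* At $\mu_{\mathbf s}$ every cap is zero or one, and $\rho$ is the rank of the set of ones. For $\ell\in b$, put

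$$e_\ell=\operatorname{rk}\big(\overline{C'_{\ell+1}}\big)-\operatorname{rk}(C'_{\ell+1}),$$

where the bar refers to $\Gamma_b$. Conditional on $o$ and $Z$, we have $\mathbb E[e_\ell]\le\eta|A_b^\circ|\le\eta\kappa z_{b^-}$, because $A$ is a union of $\kappa$ independent sets.

Consider the greedy basis of $C'_1$. Its elements of level $\ell$ are independent over $C'_{\ell+1}$, so at most $e_\ell$ of them are uncertified. Thus, for $\ell\in b$,

$$\rho(\tilde{\mathbf c}^b|V_\ell)\ge\operatorname{rk}(C'_\ell)-\sum_{m\in b}e_m.$$

The coloops of $H_b$ are independent, so the sum of the $F_j$ in (6) is at most $\operatorname{rk}(C'_{b^++1})$. Furthermore,

$$\sum_b\sum_{\ell\in b}\omega_\ell\big(\operatorname{rk}(C'_\ell)-\operatorname{rk}(C'_{b^++1})\big)=\sum_\ell\Delta_\ell\operatorname{rk}(C'_\ell),$$

since both sides equal the rounded value of that greedy basis.

For the last sum in (6), suppose $d_{i,\ell}=1$ with $\ell<w_i$. Then $i\in C'_{\ell+1}$ and $i\in Q_{\ell+1}\cup Z$. Certified elements are never spanned, so $i$ is a coloop of $C'_{\ell+1}$. Combining these facts,

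$$f(\mu_{\mathbf s})\ge\sum_\ell\Delta_\ell\,\Phi(C'_\ell,Q_\ell\cup Z)-\sum_b\theta_{b^+}z_{b^++1}-\sum_b\theta_{b^+}\sum_{\ell\in b}e_\ell.$$

Each level $2\le\ell\le K$ starts a band with probability $1/B$. So the first error term has expectation at most $\frac1B\sum_\ell\theta_\ell z_\ell$. Since $\theta_{b^+}\le(1+\gamma)^B\theta_{b^-}$, the second has expectation at most $\eta\kappa B(1+\gamma)^B\sum_\ell\theta_\ell z_\ell$. By (8) and the choice of $B$ and $\eta$, each is at most $\gamma R(\mathbf 0,\mathbf v)$. Applying (9) and (7) proves (ii). □

### 4.3. The Learner

> **Learning Algorithm**
>
> Start from any pseudo-distribution $\mu^1$. In round $t$:
>
> 1. Run the auction with parameter $\mu^t$ and fresh randomness.
> 2. Observe $\mathbf v^t$ and form the function $f_t$ in (6).
> 3. Obtain $\mu^{t+1}$ by a projected supergradient step on $f_t$.

PROOF OF THEOREM 4.1. The polytope of pseudo-distributions has diameter at most $\sqrt D$. Supergradients of $f_t$ can be computed from minimizers in (1), and their coordinates have magnitude $O(nK)$. Projection is a convex quadratic program. Each round therefore takes time $(nK)^{O(1)}$.

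With diameter $d$, supergradient norms at most $G$, and step size $d/(G\sqrt T)$, online gradient ascent has total regret $O(dG\sqrt T)$ on any sequence of concave functions [Zinkevich 2003]. So for every $\mathbf s$,

$$\sum_tf_t(\mu^t)\ge\sum_tf_t(\mu_{\mathbf s})-O(nKD\sqrt T).$$

Let $\mathrm{OPT}=\sup_{\mathbf r}\sum_tR(\mathbf r,\mathbf v^t)$, which is at least $\sum_tR(\mathbf 0,\mathbf v^t)$. By Lemma 4.3, the expected total revenue is at least

$$(1-4\gamma)\,\mathrm{OPT}-n-O(nKD\sqrt T).$$

Since $1-4\gamma=\alpha$ and $K=O(\log T)$, the theorem follows. □

### 4.4. Consequences for Batch Learning

Suppose the profiles are i.i.d. samples from an unknown distribution, with arbitrary correlation among bidders. Run the learner on $T$ samples and output the mechanism of a uniformly random round. Each round's mechanism is independent of that round's sample. So for the classes in Theorem 4.1, the output's expected revenue is at least $\alpha$ times that of the best reserves for the distribution, less $(n\log T)^{O(1)}/\sqrt T$.

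## 5. ONLINE LOWER BOUND

### 5.1. The Hardness Assumption

Let $\mathcal C\subsetneq GF(2)^m$ be a linear code. Its *dual distance* is the least weight of a nonzero vector orthogonal to it. A *$\mathcal C$-constraint* on $N$ variables consists of distinct indices $j_1,\dots,j_m$ and a vector $\mathbf b\in GF(2)^m$. An assignment $\mathbf z\in GF(2)^N$ satisfies it if $(z_{j_1},\dots,z_{j_m})+\mathbf b\in\mathcal C$.

**HYPOTHESIS 5.1.** *For every integer $c\ge2$ and every $\eta>0$, there is $g$ such that the following holds for each fixed code $\mathcal C$ of dual distance at least $g$. No randomized polynomial-time algorithm, given $N^c$ constraints, does both of the following for all large $N$:*

- *accepts with probability at least $\frac23$ whenever some assignment satisfies a $1-\eta$ fraction of the constraints;*
- *rejects with probability at least $\frac23$ when the constraints are independent and uniformly random.*

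Assumptions of this type originate with Feige [2002]. Barak et al. [2013] consider general predicates with linearly many constraints, and Daniely [2016] uses random XOR with superlinearly many. We need codes with many parity checks, and we do not derive Hypothesis 5.1 from its XOR case. As evidence for it, Kothari et al. [2017, Theorem 1.2] show that when $g>2c$, sum-of-squares proofs need degree $N^{\Omega(1)}$ even to certify that such a random instance is unsatisfiable. The slack $\eta$ prevents direct use of Gaussian elimination.

### 5.2. The Reduction

Let $G$ be a connected $60$-regular graph with $\nu$ vertices and girth at least $g\ge128$. For a vertex coloring $\chi$ with values in $GF(2)$, write $\nabla\chi(uv)=\chi(u)+\chi(v)$. Let $\mathcal C$ be the cut space of $G$, which consists of all vectors $\nabla\chi$. Its dual is the cycle space, so its dual distance is at least $g$.

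Form a graph $H$ by splitting each vertex of $G$ in two. Each half receives $30$ of the incident edges, and a new *target edge* joins the halves. The $30\nu$ original edges are *signal edges*.

Starting from $M^*(H)$, replace each signal edge $e$ by $2N$ parallel bidders $(e,j,y)$, with $1\le j\le N$ and $y\in GF(2)$. This corresponds to subdividing $e$, so the resulting matroid is cographic. It has $n=(60N+1)\nu$ bidders.

> **Reduction (Constraint to Profile)**
>
> Given a constraint $(j_e,b_e)_{e\in E(G)}$:
>
> 1. Draw a uniformly random coloring $\chi_0$ of the vertices of $H$.
> 2. For each signal edge $e$, *activate* the bidder $(e,j_e,b_e+\nabla\chi_0(e))$. Give her an independent uniform valuation in $\{\frac12,1\}$.
> 3. Activate each target $e$, with valuation $\frac12$ if $\nabla\chi_0(e)=1$ and $\frac14$ otherwise.
> 4. Give all other bidders valuation $0$.

Put $W=30\nu\cdot\frac12+\nu\cdot\frac14=15.25\,\nu$.

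**LEMMA 5.2.** *If the constraint is uniformly random, every truthful mechanism has expected revenue at most $W$.*

PROOF. Since $\mathbf b$ is uniform, the set of active bidders is independent of $\chi_0$. The targets form a matching, so their bits $\nabla\chi_0(e)$ are independent and uniform. Conditional on the active set, the active valuations are therefore independent. Each is uniform on a set $\{u,2u\}$, with $u=\frac12$ for signals and $u=\frac14$ for targets.

Fix the other bids. Let $x_1,x_2$ be a bidder's winning probabilities at her two values, and $\pi_1,\pi_2$ her expected payments. Then $\pi_1\le ux_1$, and truthfulness gives $\pi_2\le\pi_1+2u(x_2-x_1)$. So $(\pi_1+\pi_2)/2\le u$. Summing over the active bidders proves the lemma. □

Given an assignment $\mathbf z$, define reserves $\mathbf r(\mathbf z)$ as follows. Targets have reserve $\frac14$. The bidder $(e,j,y)$ has reserve $\frac12$ if $z_j+y=1$, and reserve $1$ otherwise.

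**LEMMA 5.3.** *If $\mathbf z$ satisfies the constraint, then $\mathbb E[R(\mathbf r(\mathbf z),\mathbf v)]\ge W+\frac3{32}\nu$.*

PROOF. There is a coloring $\chi_1$ of $G$ with $z_{j_e}+b_e=\nabla\chi_1(e)$ for all $e$. Lift it to $H$ by giving both halves of each vertex the same color. Then $\chi=\chi_0+\chi_1$ is a uniformly random coloring of $H$. Identify each edge with its active bidder. A signal has reserve $\frac12$ exactly when it is cut by $\chi$. A target has valuation $\frac12$ exactly when it is cut by $\chi$.

All cut edges thus clear their reserves and have valuation at least $\frac12$. Each lies in a minimal cut consisting of cut edges, and such a cut is a circuit of the matroid. A cut edge would therefore lose with any bid below $\frac12$, so it pays at least $\frac12$ if it wins. Every other winner pays at least her reserve.

Let $C$ be the set of bidders who clear their reserves. Summed over all of $C$, these lower bounds have expectation

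$$30\nu\left(\tfrac12\cdot\tfrac12+\tfrac14\cdot1\right)+\nu\left(\tfrac12\cdot\tfrac12+\tfrac12\cdot\tfrac14\right)=W+\frac\nu8.$$

We must subtract at most $1$ for each loser in $C$. There are $|C|-\operatorname{rk}(C)=\operatorname{comp}(H-C)-1$ of them.

The edges of $H-C$ are the uncut signals with valuation $\frac12$. The degree of each vertex in this graph is binomial with parameters $30$ and $\frac14$. It is at most one with probability $11\cdot(\frac34)^{30}<\frac1{128}$. A component with no such vertex contains a cycle of signal edges, and so has at least $128$ vertices. Hence

$$\mathbb E[\operatorname{comp}(H-C)]\le2\nu\left(\tfrac1{128}+\tfrac1{128}\right)=\frac\nu{32}.\qquad\square$$

PROOF OF THEOREM 1.1(b). Suppose a polynomial-time learner has $0.999$-regret at most $0.01$ whenever $T\ge p(n)$, for some polynomial $p$. Choose an integer $c\ge2$ greater than the degree of $p$, and put $\eta=\frac1{512}$. Take $g\ge128$ as in Hypothesis 5.1, and fix $G$. Then $n=O(N)$, so $T=N^c\ge p(n)$ for large $N$.

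Given $T$ constraints, convert them independently into profiles and feed them to the learner. The matroid is cographic, so it belongs to the class, and a representation is easily computed. Say that the run *succeeds* if its average revenue exceeds $W+\nu/64$. The revenue in each round lies in $[0,31\nu]$.

If the constraints are random, each profile is independent of the mechanism chosen for it. By Lemma 5.2 and Azuma's inequality, the run succeeds with probability $e^{-\Omega(T)}$.

Now suppose $\mathbf z$ satisfies a $1-\eta$ fraction of the constraints. By Lemma 5.3, the reserves $\mathbf r(\mathbf z)$ have expected average revenue at least $(1-\eta)(W+\frac3{32}\nu)\ge W+\frac\nu{16}$. The learner's expected average revenue is therefore at least

$$0.999\left(W+\frac\nu{16}\right)-0.01\ge W+\frac\nu{32}.$$

So the run succeeds with probability at least $\frac{\nu/64}{31\nu}>\frac1{2000}$.

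Perform $4000$ runs with fresh coins, and accept if any succeeds. This polynomial-time algorithm accepts every nearly satisfiable instance with probability greater than $\frac23$. By a union bound, it accepts a random instance with probability $o(1)$. This contradicts Hypothesis 5.1. □
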